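# Adaptive estimators of a location parameter when the Fisher information is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be estimated from a sample of size $n$ from $\theta+X$, where $X$ has a fixed unknown symmetric density with an exponential moment. Suppose that the squared Hellinger distance between the density and its translate by $t$ is $t^{\alpha+o(1)}$, $0<\alpha\le2$, so that the error would be $n^{-1/\alpha+o(1)}$ if the density were known. We show that the best rate attainable at all such densities is $n^{-\gamma+o(1)}$, where $\gamma=3/(2+2\alpha)$ for $\alpha\ge\frac14$ and $\gamma=(7-4\alpha)/(4+5\alpha-4\alpha^2)$ for $\alpha\le\frac14$. When the squared distance is asymptotic to a multiple of $t^2\log^a(1/t)$, the best efficiency that a translation invariant estimator can guarantee is exactly $(2/3)^a$. One nonrandomized translation and scale invariant estimator attains all these bounds. Without a tail condition, the rate $o(n^{-1/2})$ in Stone's theorem cannot be improved for any $\alpha<2$.

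*Key words and phrases.* Location parameter, adaptive estimators, infinite Fisher information, Hellinger distance.

## 1. Introduction and summary of results

Let $X$ have a density $f$ that is symmetric about the origin, and let $\mathscr I\le\infty$ be its Fisher information for location. We observe independent copies $Y_1,\dots,Y_n$ of $Y=\theta+X$. Following a suggestion of Stein [14], Stone [15] constructed an estimator that uses no knowledge of $f$ and satisfies

$$\mathscr L(n^{1/2}(\hat\theta_n-\theta))\to N(0,1/\mathscr I).\tag{1.1}$$

Thus ignorance of $f$ costs nothing when $\mathscr I<\infty$ (see also Beran [2]). When $\mathscr I=\infty$, however, (1.1) says only that the error is $o_p(n^{-1/2})$. In Stone's simulations the efficiency relative to the Pitman estimator was at least .86 for four densities with finite information, but .15 for the rectangular density. Our purpose is to find what replaces (1.1) when the information is infinite.

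Set

$$H(t)=\int\big(f^{1/2}(x+t)-f^{1/2}(x)\big)^2dx,\qquad \mathscr I(t)=4H(t)/t^2 .$$

Then $\mathscr I(t)\to\mathscr I$ as $t\to0$. We say that $f$ has *exponent* $\alpha\in(0,2]$ if $\log H(t)/\log t\to\alpha$ as $t\downarrow0$. For example, the density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$ has exponent $\alpha$. If $f$ is known, the optimal error is $n^{-1/\alpha+o(1)}$ (see [4], [9], [11] and the remark ending Section 3).

Let $\mathscr F_\alpha$ consist of all symmetric densities of exponent $\alpha$ such that $Ee^{c|X|}<\infty$ for some $c>0$. Nothing is assumed about their shape, their boundedness or the number of their singularities. Set

$$\gamma(\alpha)=\begin{cases}\dfrac{3}{2+2\alpha},&\frac14\le\alpha\le2,\\[2ex]\dfrac{7-4\alpha}{4+5\alpha-4\alpha^2},&0<\alpha\le\frac14 .\end{cases}\tag{1.2}$$

**Theorem 1.1.** (i) *There is a nonrandomized translation and scale invariant estimator $\hat\theta_n$ such that $n^\gamma(\hat\theta_n-\theta)\to0$ in probability whenever $0<\alpha\le2$, $f\in\mathscr F_\alpha$ and $\gamma<\gamma(\alpha)$.*

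(ii) *Let $0<\alpha<2$ and let $\tilde\theta_n$ be any estimator, possibly randomized and depending on $\alpha$. There are a fixed $\theta$ and a fixed $f\in\mathscr F_\alpha$, with bounded support and $H(t)\asymp t^\alpha$ as $t\downarrow0$, such that along a subsequence $n^\gamma|\tilde\theta_n-\theta|\to\infty$ in probability for every $\gamma>\gamma(\alpha)$.*

The two rate exponents compare as follows.

| $\alpha$ | 2 | 3/2 | 1 | 1/2 | 1/4 | $\downarrow0$ |
|---|---|---|---|---|---|---|
| $f$ known | 1/2 | 2/3 | 1 | 2 | 4 | $\infty$ |
| $f$ unknown | 1/2 | 3/5 | 3/4 | 1 | 6/5 | 7/4 |

At $\alpha=2$ the rates agree, and we can ask for the constant. For $a\ge0$ let $\mathscr G_a$ consist of the symmetric densities with an exponential moment for which $x\mapsto\mathscr I(e^{-x})$ is regularly varying at infinity with index $a$. Finite information corresponds to $a=0$, and the triangular density to $a=1$. The asymptotic risk of a translation invariant estimator at such a density is

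$$\mathscr R(f)=\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{M,\ n\mathscr I(n^{-1/2})(\tilde\theta_n-\theta)^2\}.$$

**Theorem 1.2.** *Let $a\ge0$.*

(i) *For each $f\in\mathscr G_a$, the minimum of $\mathscr R(f)$ over translation invariant estimators that may depend on $f$ is $1$.*

(ii) *For each $f\in\mathscr G_a$, the estimator of Theorem 1.1 satisfies*

$$\mathscr L\big((n\mathscr I(n^{-1/3}))^{1/2}(\hat\theta_n-\theta)\big)\to N(0,1),\tag{1.3}$$

*and hence has $\mathscr R(f)=(3/2)^a$.*

(iii) *Every translation invariant estimator has $\sup_{f\in\mathscr G_a}\mathscr R(f)\ge(3/2)^a$.*

Some restriction on the tails is needed for any improvement of Stone's rate.

**Theorem 1.3.** *Let $0<\alpha<2$ and $0<\varepsilon_n\to0$. For every estimator $\tilde\theta_n$ there are a $\theta$ and a symmetric density with $H(t)\asymp t^\alpha$ such that $n^{1/2}|\tilde\theta_n-\theta|/\varepsilon_n\to\infty$ in probability along a subsequence.*

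Theorem 1.1 determines rates up to factors $n^{o(1)}$. The lower bounds for unknown $f$ concern what can be guaranteed throughout a class, and better rates are possible in subclasses. Kao, Xu and Zhang [10] adapted to certain singularities at the ends of the support. Compton and Valiant [6] attained the known-shape rate, up to logarithms, for mixtures of a bounded number of symmetric log-concave densities. Wang and Gao [16] attained it without logarithms for symmetric log-concave densities. For general symmetric laws with finite variance, Gupta, Lee and Price [8] attained the Fisher information of the density smoothed at a radius of order $n^{-1/13}$.

Compton and Valiant also showed that the known-shape rate cannot be attained uniformly over symmetric unimodal densities. Their unfavorable densities change with $n$. Compton and Schramm [5, Section 1.3] point out that this leaves open whether one estimator attains the optimal rate at every *fixed* symmetric density. Since $\gamma(\alpha)<1/\alpha$ for $\alpha<2$, Theorem 1.1 shows that none does, and it identifies the loss.

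The exponents can be understood as follows. If $f$ is known, its features of width $r$ are useful as long as $nH(r)\ge1$. If $f$ is unknown, about $1/r$ such features may have to be learned, which requires $nrH(r)\ge1$. The error $(n\mathscr I(r))^{-1/2}$ at this resolution gives (1.3) and the first line of (1.2). For $\alpha<\frac14$ one does better by using features too fine to be learned, which still produce pairs with $Y_i+Y_j$ unusually close to $2\theta$. These pairs can be hidden among pairs coming from narrow spikes that hold about one observation each. But the spikes carry information of their own, and balancing the two effects gives the second line of (1.2).

Several of our tools are borrowed. Estimation by testing goes back to [11] and [4], and tests of symmetry are inverted in [6]. The smoothing of the score in Section 4 is from [15]. Treating heavy and light cells separately, and hiding light cells behind heavy ones, are familiar from tests for discrete distributions [1], [7]. Ritov and Bickel [13] used random perturbations at infinitely many scales to obtain lower bounds at a fixed distribution. Our random densities are built from the cluster processes of Neyman and Scott [12].

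Section 2 contains a deterministic result on histograms, which Section 3 converts into tests. The estimator is constructed in Section 4 and the lower bounds are proved in Section 5. Throughout, $L=\log n$, $\bar H(t)=\sup_{|v|\le t}H(v)$, and $\|\cdot\|$ is the norm of $L^2(dx)$.

## 2. Properties of dyadic histograms

Fix $f\in\mathscr F_\alpha$ and let $\theta$ range over a bounded set. We write $x\lesssim y$ if $x\le n^{o(1)}y$, uniformly in $\theta$ and in the shifts, cells and weights introduced below. Since $H$ is continuous and positive on $(0,\infty)$,

$$t^\alpha\lesssim H(t)\le\bar H(t)\lesssim t^\alpha,\qquad n^{-2}\le t\le1.\tag{2.1}$$

Let $n^{-2}\le|u|\le n^{-1/4}$. Let $g$ be the density of $Y+uU$, where $U$ is uniform on $[0,1]$ and independent of $Y$. Let $\mathscr D$ be the set of powers of $2$ in $[n^{-2},1]$.

Given an *origin* $z\in\mathscr D$, the *cells* of length $r\in\mathscr D$ are the intervals $z+[kr,(k+1)r)$ contained in the window $z+[-\lceil L^2\rceil,\lceil L^2\rceil)$. The mass of $g$ outside the window is smaller than any power of $n$. For a cell $B$, let $p_B$ be its mass under $g$, and let $e_B$ be the mass of its left half minus that of its right half. Set

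$$\mathscr E(r)=\sum_{|B|=r}e_B^2/p_B\qquad(0/0=0).$$

Let $g_r$ be the histogram of $g$ on the whole line, with origin $z$ and bin length $r$.

**Proposition 2.1.** (a) *For $r\in\mathscr D$, $\|g^{1/2}-g_r^{1/2}\|^2\lesssim r^\alpha$ and $\mathscr E(r)\lesssim r^\alpha$.*

(b) *Fix $0<\eta<\frac18$. For $n$ large and $|u|\le\rho\le n^{-1/4}$, there are an origin $z$ and an $r\in\mathscr D\cap[\rho,4\rho n^\eta]$ such that $\mathscr E(r)\gtrsim r^\alpha$.*

**Proof.** Suppose that $g^{1/2}$ has mean $v$ and root mean square $w$ on a bin. The mean of $(g^{1/2}-w)^2$ there is $2w(w-v)\le2(w^2-v^2)$. Convolution does not increase Hellinger distances, so

$$\|g^{1/2}-g_r^{1/2}\|^2\le\frac1r\iint_{|x-y|\le r}\big(g^{1/2}(x)-g^{1/2}(y)\big)^2dx\,dy\le2\bar H(r).\tag{2.2}$$

Direct calculation on a bin $B$ of length $r$ gives

$$\frac{e_B^2}{6p_B}\le\int_B\big(g_{r/2}^{1/2}-g_r^{1/2}\big)^2\le\frac{e_B^2}{p_B}\le p_B.\tag{2.3}$$

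This proves (a).

For (b), choose $\rho_1\in[\rho,2\rho)$ and $\rho_2\in[\rho n^\eta,2\rho n^\eta)$ in $\mathscr D$. Let $\mathscr E^*$ be the largest value of $\mathscr E(r)$ over all origins and $\rho_1<r\le2\rho_2$. By convexity, $\|f^{1/2}(\cdot-\theta)-g^{1/2}\|^2\le\bar H(|u|)$. Taking $z=1$ and using (2.2) and (2.3), we get

$$\|f^{1/2}(\cdot-\theta)-g_{\rho_2}^{1/2}\|\le3\bar H^{1/2}(\rho_1)+CL(\mathscr E^*)^{1/2}+O(n^{-10}).$$

Each pair of adjacent bins of length $\rho_2$ forms a bin of length $2\rho_2$ for one of the origins $1$ and $\rho_2$. Since $(p^{1/2}-q^{1/2})^2\le(p-q)^2/(p+q)$,

$$\|g_{\rho_2}^{1/2}(\cdot+\rho_2)-g_{\rho_2}^{1/2}\|^2\le2\mathscr E^*+O(n^{-20}).$$

Hence $H^{1/2}(\rho_2)\le6\bar H^{1/2}(\rho_1)+CL(\mathscr E^*)^{1/2}+O(n^{-10})$. By (2.1), $\bar H(\rho_1)=o(H(\rho_2))$, so $\mathscr E^*\gtrsim\rho_2^\alpha$. ∎

Set $\tau=L^7/n$. Let $\hat p_B$ be the cell masses under a probability measure, to be thought of as an estimate of $g$. Call a cell *heavy* if $\hat p_B\ge\tau$ and *light* otherwise. For $\ell\in\mathscr D$ let $W_\ell$ be the union of those maximal light cells that have length $\ell$. We allow two kinds of *weights* on the cells of a given length $r$:

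(W1) $\omega_B=1/\hat p_B$ if $B$ is heavy, and $\omega_B=0$ otherwise;

(W2) for some $\ell\ge r$, $\omega_B=1$ if $B\subset W_\ell$, and $\omega_B=0$ otherwise.

For such weights set

$$S=\sum\omega_Be_B^2,\qquad V=\sum\omega_B^2\,p_B\,(e_B^2+p_B/n),\qquad\Phi=n(u/r)^2S^2/V .$$

In Section 3, $\Phi$ will be the squared signal-to-noise ratio of a test, up to powers of $L$. Suppose now that

$$|\hat p_B-p_B|\le\tfrac12\max(p_B,\tau)\quad\text{for all cells }B.\tag{2.4}$$

Then light cells have $p_B\le2\tau$, while heavy cells have $p_B\ge\tau/2$ and $p_B/2\le\hat p_B\le2p_B$.

**Proposition 2.2.** *Fix $0<\varepsilon<1/100$. If $n$ is large, $n^{\varepsilon-\gamma(\alpha)}\le|u|\le n^{-1/4}$ and (2.4) holds, then $\Phi\ge n^{\varepsilon/2}$ for some origin, some length $r\ge|u|$ and some weights.*

**Proof.** Write $u$ for $|u|$. Set $\eta=\varepsilon/10$ and $r_n=n^{-1/(1+\alpha)}$. Let $\mathscr E_h$ be the contribution of the heavy cells to $\mathscr E(r)$. Their number is $\lesssim\min(n,1/r)$, so the weights (W1) give

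$$\Phi\gtrsim n\Big(\frac ur\Big)^2\frac{\mathscr E_h^2}{\mathscr E_h+\min(1,1/(nr))}.\tag{2.5}$$

Suppose first that $\alpha\ge\frac14$, so that $u\ge n^\varepsilon r_n^{3/2}$. Apply Proposition 2.1(b) with $\rho=\max(u,n^\eta r_n)$. The light cells contribute to $\mathscr E(r)$ at most their total mass, which is $\lesssim1/(nr)\le n^{-\eta}r^\alpha$. Thus $\mathscr E_h\gtrsim r^\alpha$, and by (2.5)

$$\Phi\gtrsim nu^2r^{\alpha-2}\gtrsim n^{1-4\eta}u^2\max(u,r_n)^{\alpha-2}\ge n^{2\varepsilon-4\eta}.$$

Suppose from now on that $\alpha<\frac14$. Apply Proposition 2.1(b) with $\rho=u$, so that $u\le r\le4un^\eta$. If $\mathscr E_h\ge\mathscr E(r)/2$, then (2.5) and $\gamma(\alpha)\le\frac74$ give $\Phi\gtrsim n^{1-2\eta}r^{2\alpha}\ge n^{1/8-2\eta}$.

Otherwise, for some $\ell\ge r$, the cells in $W=W_\ell$ contribute $\gtrsim r^\alpha$ to $\mathscr E(r)$. Set $\beta=\tau/\ell$, and for $\rho\in\mathscr D\cap[r,\ell]$ set

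$$G_\rho=\int_Wg_\rho^2,\qquad Q_\rho=\int_W(g_{\rho/2}-g_\rho)^2=\frac1\rho\sum_{|B|=\rho,\ B\subset W}e_B^2 .$$

By orthogonality, $G_r=G_\ell+\sum_{r<\rho\le\ell}Q_\rho$ and $G_\rho\le G_r$. Also $G_\ell\lesssim\beta^2$, because $g_\ell\le2\beta$ on $W$. The weights (W2) on cells of length $\rho$ have $S=\rho Q_\rho$ and $V\lesssim\rho G_\rho/n$. Their value $\Phi_\rho$ of $\Phi$ therefore satisfies

$$\Phi_\rho\gtrsim\frac{n^2u^2Q_\rho^2}{\rho\,G_\rho}.\tag{2.6}$$

We claim that

$$Q_r\gtrsim r^{2\alpha}\max(1,\beta\ell^{-\alpha}).\tag{2.7}$$

Since $e_B^2/p_B\le|e_B|$, Schwarz's inequality shows that any union $W'\subset W$ of cells of length $r$ satisfies

$$\Big(\sum_{B\subset W'}e_B^2/p_B\Big)^2\le|W'|\,Q_r.\tag{2.8}$$

Taking $W'=W$ gives $Q_r\gtrsim r^{2\alpha}$, which proves (2.7) if $\ell=1$.

If $\ell<1$, the parents of the cells making up $W$ are heavy, so $g_{2\ell}\ge\beta/4$ on $W$. Let $W'=W\cap\{g_r<\beta/16\}$. On this set $g_{2\ell}^{1/2}-g_r^{1/2}\ge\beta^{1/2}/4$, so $|W'|\lesssim\ell^\alpha/\beta$ by Proposition 2.1(a). If $W'$ accounts for at least half of the contribution of $W$ to $\mathscr E(r)$, then (2.7) follows from (2.8). If it does not, the remaining cells give $Q_r\gtrsim\beta r^\alpha\ge\beta r^{2\alpha}\ell^{-\alpha}$. This proves (2.7).

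*Case 1: $G_r\le2G_\ell$.* By (2.7), $Q_r/\beta\gtrsim r^{2\alpha}\max(n\ell,\ell^{-\alpha})\ge r^{2\alpha}r_n^{-\alpha}$. Hence

$$\Phi_r\gtrsim n^{2-2\eta}u^{1+4\alpha}r_n^{-2\alpha}\ge n^{\varepsilon-2\eta}.$$

The last step uses the identity

$$2+\frac{2\alpha}{1+\alpha}-(1+4\alpha)\gamma(\alpha)=\frac{(1-\alpha)(1-4\alpha)}{(1+\alpha)(4+5\alpha-4\alpha^2)}\ge0.$$

*Case 2: $G_r>2G_\ell$.* Then $Q_\rho\gtrsim G_r$ for some $\rho\in(r,\ell]$, and (2.6) gives $\Phi_\rho\gtrsim n^2u^2G_r/\rho$. Moreover $Q_\rho\le2\tau\mathscr E(\rho)/\rho$, so $nG_r\lesssim\rho^{\alpha-1}$ by Proposition 2.1(a). Together with (2.6) and (2.7), this yields

$$\Phi_\rho^{1-\alpha}\gtrsim(nu^2)^{1-\alpha}(nG_r)^{2-\alpha},\qquad\Phi_r\gtrsim\frac{n^{3-2\eta}u^{1+4\alpha}}{nG_r}.$$

Consequently

$$\Phi_\rho^{1-\alpha}\Phi_r^{2-\alpha}\gtrsim n^{-4\eta}\,n^{7-4\alpha}u^{4+5\alpha-4\alpha^2}\ge n^{4\varepsilon-4\eta}.$$

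Thus one of $\Phi_\rho$ and $\Phi_r$ exceeds $n^\varepsilon$ for large $n$. ∎

## 3. Tests of symmetry

Let $\Gamma$ be the set of integer multiples of $e^{-L^2}$ in $[-L,L]$. Set $b=\lceil L^3\rceil$, and divide the sample into blocks $0,1,\dots,2b$ of size $m=\lfloor n/(2b+1)\rfloor$. Let $\Lambda_B$ be the symmetric tent function of height one on the cell $B$.

For each nonzero $u\in\Gamma$, convolve the empirical distribution of each block with the law of $uU$. Use block $0$ to obtain $\hat p_B$, and hence the weights. Use block $j$, $1\le j\le b$, to obtain the estimate $\hat e_B$ of $e_B$. For every $u$, $j$, origin, length $r$ and choice of weights, set

$$\psi=\sum_{|B|=r}\omega_B\hat e_B\Lambda_B,\qquad\psi^c(y)=\psi(2c-y)-\psi(y).$$

For large $n$ there are at most $e^{2L^2}$ functions $\psi$. We *reject* a point $c\in\Gamma$ if, for at least one of them,

$$\Big|\sum\psi^c(Y_i)\Big|>L^2\Big(\sum\psi^c(Y_i)^2\Big)^{1/2},\tag{3.1}$$

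where the sums extend over block $b+j$. The procedure does not involve $\alpha$.

**Proposition 3.1.** *For large $n$ and all $c\in\Gamma$,*

$$P(c\text{ is rejected})\le\exp\big(\tfrac12nH(2c-2\theta)-L^4/5\big).$$

**Proof.** Let $P$ be the law of $Y$, and let $P'$ be the average of $P$ and its reflection about $c$. The function $\psi^c$ is odd about $c$. Under sampling from $P'$, given the other blocks and the distances $|Y_i-c|$, the summands in (3.1) therefore have independent symmetric signs. By Hoeffding's inequality the probability of rejection is then at most $2e^{2L^2-L^4/2}$.

The reflection of $P$ is its translate by $2c-2\theta$, so $\int(dP/dP')^2dP'\le1+H(2c-2\theta)$. The result follows from Schwarz's inequality. ∎

**Proposition 3.2.** *Let $f\in\mathscr F_\alpha$ and $0<\varepsilon<1/100$. With probability tending to one, every $c\in\Gamma$ with $n^{\varepsilon-\gamma(\alpha)}\le|c-\theta|\le2n^{-1/3}$ is rejected.*

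**Proof.** Since $n\bar H(e^{-L^2})\to0$, moving $\theta$ to the nearest point of $\Gamma$ changes the law of the sample by $o(1)$ in total variation. We may thus assume that $\theta\in\Gamma$. Then $u=2(c-\theta)$ belongs to $\Gamma$ and lies in the range of Proposition 2.2.

Each $\hat p_B$ is a mean of $m$ independent variables in $[0,1]$, and $m\tau\ge L^4/3$. By Bernstein's inequality, (2.4) holds for all $u$ and all cells with probability tending to one. Condition on such a value of block $0$. Given $c$, take the origin, length and weights supplied by Proposition 2.2.

The variable $2c-Y$ has the law of $Y+u$, and

$$E\Lambda_B(Y+u)-E\Lambda_B(Y)=uE\Lambda_B'(Y+uU)=2ue_B/r.$$

Since $|u|\le r$, we have $P(y\pm uU\in B)\ge\Lambda_B(y)/2$ for every $y$. Hence $E\Lambda_B^2(Y)$ and $E\Lambda_B^2(Y+u)$ are at most $2p_B$. By Jensen's inequality,

$$E\hat e_B^2\le e_B^2+p_B/m,\qquad\operatorname{Var}\sum\omega_Be_B\hat e_B\le m^{-1}\sum\omega_B^2e_B^2p_B .$$

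Let $T=m^{-1}\sum\psi^c(Y_i)$. These facts show that

$$(ET)^2=(2uS/r)^2=4\Phi V/n,\qquad E\psi^c(Y_i)^2\le8nV/m,\qquad\operatorname{Var}T\le12nV/m^2 .$$

Now $\Phi\ge n^{\varepsilon/2}$ and $n/m=O(L^3)$. By the inequalities of Chebyshev and Markov, (3.1) holds with probability at least $\frac12$ for large $n$. These events are conditionally independent for $j=1,\dots,b$. The probability that some $c$ in the stated range escapes rejection is thus at most $|\Gamma|2^{-b}+o(1)$, which tends to zero. ∎

Let $J_n$ be the smallest interval containing all unrejected points of $\Gamma$ within $n^{-1/3}$ of the sample mean. If there are none, let $J_n$ consist of the sample mean. Propositions 3.1 and 3.2 show that

$$n^\gamma\sup_{c\in J_n}|c-\theta|\to0\ \text{ in probability},\qquad f\in\mathscr F_\alpha,\ \gamma<\gamma(\alpha).\tag{3.2}$$

**Remark.** Let $f$ be known and have exponent $\alpha$, with arbitrary tails. The likelihood at $c$ reaches that at $\theta$ with probability at most $(1-H(c-\theta)/2)^n$. After the same reduction to $\theta\in\Gamma$, maximum likelihood over $\Gamma$ therefore has error at most $n^{-1/\alpha+o(1)}$. No better exponent is possible, since shifts $t$ with $nH(t)\to0$ cannot be detected.

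## 4. Adaptive estimators

Let $f\in\mathscr G_a$. By the uniform convergence theorem for regularly varying functions [3, Section 1.5], $\mathscr I(t')\sim\mathscr I(t)$ whenever $t\downarrow0$ and $\log t'\sim\log t$, and $\bar H(t)\sim H(t)$. For small $t$, $\mathscr I(t)$ lies between a positive constant and $\log^{a+1}(1/t)$. In particular $f\in\mathscr F_2$.

Let $K$ be the standard logistic density, which satisfies $|K'|\le K$ and $|K''|\le K$. Set

$$K_r=r^{-1}K(\cdot/r),\qquad f_r=K_r*f,\qquad\varphi_r=f_r'/f_r,\qquad\|h\|_r^2=\int h^2f_r,\qquad A(r)=\|\varphi_r\|_r^2 .$$

Then $|\varphi_r|\le1/r$, so $f_r(x+t)\le ef_r(x)$ for $|t|\le r$.

**Proposition 4.1.** *As $r\to0$, $A(r)\sim\mathscr I(r)$ and $\int(f_r'')^2/f_r=O(\mathscr I(r)/r^2)$.*

**Proof.** For $j=1,2$ and $h\in L^2(K)$ set $\Psi_j(h)=\int K^{(j)}h^2\big/(\int Kh^2)^{1/2}$, with $\Psi_j(0)=0$. These functionals vanish on constants, and differentiation shows that they have Lipschitz constant at most $3$. With $s=f^{1/2}$,

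$$r^jf_r^{(j)}(x)/f_r^{1/2}(x)=\Psi_j\big(y\mapsto s(x-ry)\big).$$

Since $H(ry)\le(1+|y|)^2\bar H(r)$, we get $r^4\int(f_r'')^2/f_r\le9\int H(ry)K(y)\,dy=O(H(r))$. This is the second assertion.

Set $\Delta=s(\cdot+r)-s$ and $\xi_y=s(\cdot-ry)-s+y\Delta$. Polarization gives

$$\|\xi_y\|^2=H(ry)+y^2H(r)+y\{H(ry)+H(r)-H(r+ry)\}.$$

This is $o(H(r))$ for each $y$, since $H(ry)/H(r)\to y^2$. By dominated convergence and the Lipschitz property,

$$rA^{1/2}(r)=\big\|2s\Delta\,(s^2+\sigma^2\Delta^2)^{-1/2}\big\|+o(H^{1/2}(r)),\tag{4.1}$$

where $\sigma^2$ is the variance of $K$.

Because $s(\cdot\pm rM)\ge0$, we have $M|\Delta|-s\le|\xi_M|+|\xi_{-M}|$. So for every $M>0$ the integral of $\Delta^2$ over $\{|\Delta|>2s/M\}$ is $o(H(r))$. The norm in (4.1) is therefore asymptotic to $2\|\Delta\|=2H^{1/2}(r)$. ∎

Let $h$ be bounded and $|t|\le r$. Observe that $E(K_r*h)(X+t)=\int h(x)f_r(x-t)\,dx$. Jensen's inequality, Taylor's formula and Proposition 4.1 give

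$$E(K_r*h)(X+t)^2\le e\|h\|_r^2,\tag{4.2}$$

$$\Big|E(K_r*h)(X+t)-E(K_r*h)(X)+t\int hf_r'\Big|\le Ct^2r^{-1}A^{1/2}(r)\|h\|_r.\tag{4.3}$$

Set $\psi_0=K_r*\varphi_r$, an odd function. Since $\varphi_r'=f_r''/f_r-\varphi_r^2$, we have $\|\varphi_r'\|_r^2\le CA(r)/r^2$. Hence

$$E(\psi_0(X+t)-\psi_0(X))^2\le e\|\varphi_r(\cdot+t)-\varphi_r\|_r^2\le C(t/r)^2A(r).\tag{4.4}$$

**Proposition 4.2.** *As $r\to0$, $E\psi_0^2(X)\sim\mathscr I(r)$.*

**Proof.** Write $v^2=E\psi_0^2(X)$. Jensen's inequality gives $v^2\le A(r)$. For fixed $y\in(0,1)$, (4.3), Schwarz's inequality and (4.4) give

$$yrA(r)(1-Cy)\le|E\psi_0(X+yr)-E\psi_0(X)|\le H^{1/2}(yr)\big(2v+CyA^{1/2}(r)\big).$$

Here $H^{1/2}(yr)\sim\frac12yrA^{1/2}(r)$. Let $r\to0$ and then $y\to0$. ∎

Now set $m=\lfloor n/L\rfloor$ and $r=n^{-1/3}e^{\sqrt L}$. From the first $m$ observations compute their mean $\bar\theta$ and

$$\hat f=m^{-1}\sum_{i\le m}K_r(\cdot-Y_i),\qquad\hat\varphi=\hat f'/\hat f,\qquad\psi=K_r*\hat\varphi .$$

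With $\psi^c$ as in Section 3, let $T(c)=(n-m)^{-1}\sum_{i>m}\psi^c(Y_i)$. Let $\theta_n^\circ$ be the zero of the affine function that agrees with $T$ at $\bar\theta$ and $\bar\theta+n^{-1/2}$. If that function is constant, let $\theta_n^\circ=\bar\theta$.

**Theorem 4.1.** *The estimator $\theta_n^\circ$ satisfies (1.3). If instead $r=n^{-1/2}e^{\sqrt L}$ and $\hat\varphi=\varphi_r(\cdot-\bar\theta)$, it satisfies (1.3) with $\mathscr I(n^{-1/2})$ in place of $\mathscr I(n^{-1/3})$.*

**Proof.** Both versions are translation invariant, so take $\theta=0$. Call a variable *negligible* if it is $O_p(L^{-k})$ for every $k$. Let $c$ be $\bar\theta$ or $\bar\theta+n^{-1/2}$. Then $c=O_p(Ln^{-1/2})$, and $c/r$ is negligible.

We claim that $\|\hat\varphi-\varphi_r\|_r$ is negligible. For the second version this follows from (4.4). For the first,

$$\hat\varphi-\varphi_r=\{(\hat f'-f_r')-\hat\varphi(\hat f-f_r)\}/f_r .$$

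Here $|\hat\varphi|\le1/r$, $\operatorname{Var}\hat f\le f_r/(mr)$ and $\operatorname{Var}\hat f'\le f_r/(mr^3)$. Thus

$$f_rE(\hat\varphi-\varphi_r)^2\le4\min\big(1/(mr^3),\,f_r/r^2\big).$$

Use the first bound on $[-L^2,L^2]$ and the second outside it. This gives $E\|\hat\varphi-\varphi_r\|_r^2=O(L^3e^{-3\sqrt L})$, proving the claim.

Condition on the first $m$ observations. By (4.3), $n^{1/2}(E\psi^c(X)+2cA(r))$ is negligible. By (4.2) and (4.4), so is $E(\psi^c(X)+2\psi_0(X))^2$. If $\bar\psi_0$ is the mean of $\psi_0(Y_i)$ over $i>m$, it follows that

$$n^{1/2}\big(T(c)+2\bar\psi_0+2cA(r)\big)$$

is negligible for both values of $c$. Solving for the zero, we find that $n^{1/2}(\theta_n^\circ+\bar\psi_0/A(r))$ is negligible.

Since $|\psi_0|\le1/r=o(n^{1/2})$, Lindeberg's theorem and Propositions 4.1 and 4.2 show that $(n\mathscr I(r))^{1/2}\theta_n^\circ$ is asymptotically standard normal. Finally, the factor $e^{\sqrt L}$ in $r$ does not affect $\mathscr I(r)$ asymptotically. ∎

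**Proof of Theorems 1.1(i) and 1.2(ii).** Let $\theta_n^*$ be the point of $J_n$ nearest to $\theta_n^\circ$. By (3.2) it attains the rates in Theorem 1.1(i).

Let $f\in\mathscr G_a$. The points $c\in\Gamma$ nearest to $\theta\pm L(n\mathscr I(n^{-1/2}))^{-1/2}$ satisfy $nH(2c-2\theta)=O(L^2)$. By Proposition 3.1 both lie in $J_n$ with probability tending to one. Hence $P(\theta_n^*=\theta_n^\circ)\to1$, and $\theta_n^*$ satisfies (1.3).

To obtain invariance, put $d=|Y_2-Y_1|$ and

$$\hat\theta_n=Y_1+d\,\theta^*_{n-2}\big((Y_3-Y_1)/d,\dots,(Y_n-Y_1)/d\big).$$

If $d=0$, or if $n$ is too small for the construction, put $\hat\theta_n=Y_1$. Given $Y_1$ and $Y_2$, the arguments are a sample with center $(\theta-Y_1)/d$ and Hellinger function $t\mapsto H(dt)$. Rescaling preserves the classes $\mathscr F_\alpha$ and $\mathscr G_a$. The conclusions thus hold conditionally, and by bounded convergence they hold unconditionally. ∎

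## 5. Lower bounds

Let $k(x)=\cos^2(\pi x/2)$ for $|x|\le1$ and $k(x)=0$ otherwise. This density has Fisher information $\pi^2$. Set $k_r=r^{-1}k(\cdot/r)$, and for an interval $J$ let $w_J$ be the density obtained by translating and rescaling $k$ to $J$.

A *layer* is specified by a width $r\le\frac12$, a number $N>0$, a mass $p>0$ and an interval $J\subset[2,\infty)$. Its *centers* form a Poisson process of intensity $Nw_J$. Given countably many independent layers with $\sum p<\infty$, set

$$\mu(x)=k(x)+\sum_{\text{layers}}\frac p{2N}\sum_{\text{centers }z}\{k_r(x-z)+k_r(x+z)\}.$$

We call the individual terms *bumps*. The total mass $|\mu|$ is at least $1$ and has mean $1+\sum p$. Let $f=\mu/|\mu|$, and let $\bar P_\theta$ be the law of the sample averaged over $f$. The law of $f$ will never depend on $n$.

Set $n'=n+n^{2/3}$. A Poisson process of intensity $n'\mu(\cdot-\theta)$ has at least $n$ points with probability tending to one. Choosing $n$ of them at random reproduces $\bar P_\theta$ up to $o(1)$ in total variation, uniformly in $\theta$.

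The points generated by one center form a *cluster*, whose size is Poisson with mean $\lambda=n'p/N$. List each cluster in random order. For $\theta=0$, the clusters of a given layer, size $m\ge1$ and sign pattern $(\epsilon_1,\dots,\epsilon_m)$ form a Poisson process on $\mathbb R^m$. Its intensity is $Ne^{-\lambda}(\lambda/2)^m/m!$ times the density of

$$\big(\epsilon_1(Z+rV_1),\dots,\epsilon_m(Z+rV_m)\big),\tag{5.1}$$

where $Z\sim w_J$ and $V_i\sim k$ are independent. By the marking theorem these processes, together with the process of intensity $n'k$, are independent. We call them *pieces*. A change in $\theta$ translates each piece along $\mathbf 1=(1,\dots,1)$.

For an intensity $\nu$ set $D(\nu;t)=\|\nu^{1/2}(\cdot+t\mathbf 1)-\nu^{1/2}\|^2$. The two corresponding Poisson processes have Hellinger affinity $\exp(-D(\nu;t)/2)$. The sample can be generated from the pieces, even if some pieces of equal size are first superposed. Therefore

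$$\int(d\bar P_\theta\,d\bar P_{\theta+t})^{1/2}\ge e^{-D_n(t)/2}-o(1),\tag{5.2}$$

where $D_n(t)$ is the sum of $D(\nu;t)$ over the pieces that remain after any such superposition.

The Fisher information of (5.1) along $\mathbf 1$ is at most $m\pi^2/r^2$. If all the signs agree, it is also at most $4\pi^2/|J|^2$. The contributions of one layer to $D_n(t)$ are consequently bounded by

$$\pi^2t^2n'p/|J|^2\quad\text{for the clusters whose signs all agree},\tag{5.3}$$

$$\pi^2t^2n'p\,\min(1,\lambda^i)/(4r^2)\quad\text{for the clusters of size greater than }i,\quad i=0,1,2.\tag{5.4}$$

The whole layer also contributes at most $2n'p$. Applying (5.3) to singletons and (5.4) to all other clusters gives

$$D_n(t)\le\frac{\pi^2n't^2}4\Big\{1+\sum_{\text{layers}}p\Big(\frac4{|J|^2}+\frac{\min(1,\lambda)}{r^2}\Big)\Big\}.\tag{5.5}$$

**Lemma 5.1.** *Let $0<t_n\to0$.*

(a) *Suppose that, along a sequence of sample sizes, $D_n(yt_n)\to0$ for every $y>0$. Then for any estimator there is a further subsequence along which $P_{\theta,f}(|\tilde\theta_n-\theta|\le t_n)\to0$ for almost every pair $(\theta,f)$ with $\theta\in[0,1]$.*

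(b) *Suppose that for every $y>0$ the affinity of $\bar P_0$ and $\bar P_{yt_n}$ has lower limit at least $e^{-y^2/8}$. Then every translation invariant estimator satisfies*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\bar E_0\min(M,\tilde\theta_n^2/t_n^2)\ge1.$$

*Part (b) also applies when $f$ is nonrandom.*

**Proof.** Set $h(\theta)=\bar P_\theta(|\tilde\theta_n-\theta|\le t_n)$. For a fixed integer $M$, the intervals of radius $t_n$ about the points $\theta+3it_n$, $0\le i<M$, are disjoint. By (5.2), $\sum_ih(\theta+3it_n)\le1+o(1)$ uniformly in $\theta$. Integrating gives $\limsup\int_0^1h\le1/M$. Thus $\int_0^1h\to0$, and (a) follows.

For (b), suppose that the limit is $\sigma^2<\infty$. The laws of $\tilde\theta_n/t_n$ are then tight. Let $G$ be a weak limit point and $G_y$ its translate by $y$. The second moment of $G$ is at most $\sigma^2$. Hellinger distance is lower semicontinuous under weak convergence, so the squared distance between $G$ and $G_y$ is at most $2(1-e^{-y^2/8})\le y^2/4$. By Schwarz's inequality, $y=\int x\,(dG_y-dG)\le\frac12y(2\sigma+y)$. Letting $y\downarrow0$ gives $\sigma\ge1$. ∎

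We also need to control the Hellinger function $H_\mu=|\mu|H$. In each construction below, $\sum1/N<\infty$. Almost surely, therefore, the number of centers in a layer is asymptotic to $N$. Subadditivity of squared Hellinger distance gives

$$H_\mu(t)\le\frac{\pi^2t^2}4+\sum_{\text{layers}}(1+o(1))\,p\min\Big(2,\frac{\pi^2t^2}{4r^2}\Big),\tag{5.6}$$

where $o(1)$ refers to the sequence of layers.

Each construction has *main layers* $j\ge j_0$ of width $r_j=2^{-j}$, with $\sum N_jr_j/|J_j|<\infty$. Call a center of layer $j$ *crowded* if another center of that layer lies within $10r_j$ of it. The expected number of crowded centers is at most $40N_j^2r_j/|J_j|$. Almost surely their number is therefore $o(N_j)$.

**Proof of Theorem 1.3.** Let $p_j=r_j^\alpha$. Since $\varepsilon_n\to0$, we can choose $N_j\ge2^j$ so large that

$$p_jr_j^{-2}\min(1,n'p_j/N_j)\le2^{-j}/\varepsilon_n\quad\text{for all }n.$$

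Let the intervals $J_j$ have lengths $N_j$ and mutual distances at least $20$. By (5.6), $H(t)=O(t^\alpha)$. If $4r_j\le t\le8r_j$, translation by $t$ carries each uncrowded bump of layer $j$ into a set where $\mu=0$. Hence $H(t)\asymp t^\alpha$ almost surely.

By (5.5), $D_n(t)\le Cnt^2(1+1/\varepsilon_n)$. Apply Lemma 5.1(a) with $t_n=\varepsilon_n^{2/3}n^{-1/2}$. ∎

**Proof of Theorem 1.2(i) and (iii).** For fixed $f\in\mathscr G_a$ and $t_n=(n\mathscr I(n^{-1/2}))^{-1/2}$, the affinity $(1-H(yt_n)/2)^n$ tends to $e^{-y^2/8}$. Lemma 5.1(b) and the second part of Theorem 4.1 prove (i). This also proves (iii) for $a=0$.

Let $a>0$. For $j\ge j_0$, with $j_0$ large, take

$$N_j=2^jj^{-4},\qquad p_j=aj^{a-1}r_j^2/\pi^2,\qquad J_j=\big[2+(j+\tfrac12)^{-1},\ 2+j^{-1}\big].$$

We claim that almost surely

$$4H_\mu(t)/t^2\sim(\log_2(1/t))^a.\tag{5.7}$$

The upper bound follows from (5.6). For the lower bound fix $M\ge2$. An uncrowded bump with $r_j\ge Mt$ is at distance more than $2t$ from all other bumps. Its contribution to $H_\mu(t)$ is at least $(1-\delta_M)\pi^2t^2/(4r_j^2)$ times its mass, where $\delta_M\to0$ as $M\to\infty$. Summing over these bumps proves (5.7). In particular $f\in\mathscr G_a$ almost surely.

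Here $\lambda_j=a\pi^{-2}n'8^{-j}j^{a+3}$, so $\sum aj^{a-1}\min(1,\lambda_j)\sim(\frac13\log_2n)^a$. By (5.2) and (5.5), Lemma 5.1(b) applies with

$$t_n^{-2}=n(\tfrac13\log_2n)^a\sim(2/3)^a\,|\mu|\,n\mathscr I(n^{-1/2}).$$

Fatou's lemma, applied to the bounded truncated risks, now gives

$$1\le(2/3)^a\,E|\mu|\,\sup_{f\in\mathscr G_a}\mathscr R(f).$$

Since $E|\mu|\to1$ as $j_0\to\infty$, (iii) follows. ∎

**Proof of Theorem 1.1(ii).** Set $\kappa=(2\gamma(\alpha)-1)/(2-\alpha)$. Explicitly,

$$\kappa=\frac1{1+\alpha}\quad(\alpha\ge\tfrac14),\qquad\kappa=\frac{5-4\alpha}{4+5\alpha-4\alpha^2}\quad(\alpha\le\tfrac14).$$

In both cases $1/(1+\alpha)\le\kappa<\gamma(\alpha)$ and $\alpha\kappa<1$. The main layers have

$$N_j=2^jj^{-2},\qquad p_j=r_j^\alpha,\qquad J_j=[4,5].$$

For each $i\ge j_0$ we add a further layer, called the $i$th *mask*. With $n_i=2^{i!}$, it has width $\rho_i=n_i^{-\kappa}$ and

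$$N=n_i\rho_i^\alpha i^{-2},\qquad p=\rho_i^\alpha i^{-2},\qquad J=[2,7].$$

*Step 1: the exponent of $f$.* Every layer has $p\le r^\alpha$, and the widths in each of the two families decrease at least geometrically. By (5.6), $H(t)=O(t^\alpha)$ almost surely.

Let $\Sigma$ be the sum, over all centers, of the widths of their layers. Since $n_i\rho_i^{1+\alpha}\le1$, we have $E\Sigma\le2\sum_{j\ge j_0}j^{-2}$. Choose $j_0$ so that $\Omega=\{\Sigma\le1/40\}$ has positive probability.

Fix $\delta>0$. Consider the bumps on $(1,\infty)$ that have width at least $\delta r_j$ and do not belong to main layer $j$. Let $B_j$ be the set of points within $10r_j$ of their supports. Then $|B_j|$ is at most the sum of $2r+20r_j$ over these bumps. Since $r_j\le r/\delta$ in that sum, dominated convergence gives $\limsup|B_j|\le2\Sigma$.

Given the other layers, the number of centers of layer $j$ in $B_j$ is Poisson with mean at most $\min(1,2|B_j|)N_j$. Chebyshev's inequality and the Borel–Cantelli lemma now show that, almost surely on $\Omega$ and for all large $j$, at least $N_j/2$ centers are uncrowded and outside $B_j$.

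Let $A$ be the union of the supports of their positive bumps, so that $\int_A\mu\ge p_j/4$. If $4r_j\le t\le8r_j$, only layers of width less than $\delta r_j$ put mass on $A+t$. For large $j$ these have total mass at most $C\delta^\alpha p_j$, with $C$ nonrandom. Choose $\delta$ so that $C\delta^\alpha\le1/16$. Then

$$H_\mu(t)\ge\Big\{\Big(\int_A\mu\Big)^{1/2}-\Big(\int_{A+t}\mu\Big)^{1/2}\Big\}^2\ge p_j/16 .$$

Thus $H(t)\asymp t^\alpha$ almost surely on $\Omega$.

*Step 2: the pieces that need no mask.* Let $n=n_i$ and $\rho=\rho_i$. Let $t$ be a fixed positive multiple of $n^{-\gamma}$, where $\gamma>\gamma(\alpha)$. Write $t=yn^{-\gamma(\alpha)}$, so that $y$ tends to zero like a power of $n$. The definition of $\kappa$ and the inequality $n\rho^{1+\alpha}\le1$ give

$$nt^2\le nt^2\rho^{\alpha-2}=y^2,\qquad n^3t^2\rho^{3\alpha}\le y^2.\tag{5.8}$$

Call a main layer *fine* if $r_j\le\rho/8$. By (5.3), (5.4) and (5.8), we have the following contributions to $D_n(t)$.

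- The bump $k$ and the earlier masks contribute $\lesssim nt^2$, since their widths are $n^{-o(1)}$.
- The later masks contribute at most $2n'\sum_{l>i}\rho_l^\alpha$, which tends to zero.
- The $i$th mask and the main layers that are not fine contribute $O(nt^2\rho^{\alpha-2})$.
- The clusters of fine layers whose signs all agree contribute $O(nt^2)$.
- The clusters of fine layers with at least three points contribute $\lesssim n^3t^2\rho^{3\alpha}$, since $\lambda_j=n'j^2r_j^{1+\alpha}$.

All of these tend to zero. Only the pairs with opposite signs from the fine layers remain.

*Step 3: the masked pairs.* By symmetry it suffices to treat the sign pattern $(+,-)$. For a given layer its intensity is $\frac18Ne^{-\lambda}\lambda^2q$, where

$$q(x_1,x_2)=\int w_J(z)\,k_r(x_1-z)\,k_r(x_2+z)\,dz .$$

Let $\nu_*$ be this intensity for the $i$th mask. Let $\nu$ be the sum of these intensities over the fine layers, and set $\nu_t=\nu(\cdot+t\mathbf 1)$. We superpose the pieces making up $\nu_*$ and $\nu$. Passing through $\nu_*+\nu_t$ by the triangle inequality, we obtain

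$$D(\nu_*+\nu;t)\le2D(\nu_*;t)+2\int(\nu_t-\nu)^2/\nu_* .\tag{5.9}$$

The first term was bounded in Step 2.

Since $t=o(\rho)$, both $\nu$ and $\nu_t$ are supported in $\{3\le x_1\le6,\ |x_1+x_2|\le\rho/2\}$ for large $n$. The mask has $1\le\lambda\le2$, and on this set its function $q$ is at least a constant times $1/\rho$. Thus $\nu_*\gtrsim n\rho^{\alpha-1}$ there.

For a fine layer, $q\le C/r_j$, $|\nabla q|\le C/r_j^2$, and the support of $q$ has area $O(r_j)$. Also $N_j\lambda_j^2\le4n^2j^2r_j^{1+2\alpha}$. Hence

$$\|\nu_t-\nu\|\le Cn^2\sum_{r_j\le\rho/8}j^2r_j^{1/2+2\alpha}\min(1,t/r_j)\lesssim\begin{cases}n^2t\rho^{2\alpha-1/2},&\alpha\ge\frac14,\\ n^2t^{1/2+2\alpha},&\alpha<\frac14.\end{cases}$$

If $\alpha\ge\frac14$, the integral in (5.9) is therefore $\lesssim n^3t^2\rho^{3\alpha}\le y^2$. If $\alpha<\frac14$, it is

$$\lesssim n^3t^{1+4\alpha}\rho^{1-\alpha}=y^{1+4\alpha},$$

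because $(1+4\alpha)\gamma(\alpha)+(1-\alpha)\kappa=3$.

We have shown that $D_n(Mn^{-\gamma})\to0$ along $n=n_i$, for every $M>0$ and $\gamma>\gamma(\alpha)$. Our bounds are increasing in $t$. By a diagonal argument the same convergence holds with $\gamma$ replaced by a sequence $\gamma_n$ decreasing sufficiently slowly to $\gamma(\alpha)$.

Apply Lemma 5.1(a) with $t_n=n^{-\gamma_n}$. Since $\Omega$ has positive probability, some pair $(\theta,f)$ satisfies both the conclusion of the lemma and $H(t)\asymp t^\alpha$. This $f$ has bounded support, and the proof is complete. ∎

**Remark.** For $\alpha>\frac12$ the masks can be omitted, since (5.5) then gives $D_n(t)\lesssim t^2n^{3/(1+\alpha)}$ for all $n$. In that case the subsequence in Theorem 1.1(ii) can be chosen within any prescribed sequence of sample sizes.
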